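# Stability under Interventions in Linear non-Gaussian Cyclic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a linear non-Gaussian model with cycles only up to a matching between its $n$ equations and its $n$ variables, so as many as $n!$ models may fit. An experiment on such a system yields equilibrium data only if the intervened system is stable. We ask how many of the equivalent models can be stable under every perfect intervention. We prove that there are at most $2^{19n}$, whatever the graph, the weights and the relaxation rates. We also exhibit a class in which their number is the Catalan number $4^{n-o(n)}$. In contrast, stability of the unperturbed system, the usual criterion for selecting among equivalent models, can leave $n^{\Omega(n)}$ candidates. As a consequence, $O(\log(1/\varepsilon))$ random multi-node experiments determine all but $\varepsilon n$ structural equations of a system that is stable under interventions, while unperturbed stability alone requires $\Omega(\log n)$ experiments. The proof combines an entropy argument with the norm bound for exterior multiplication.

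## 1 Introduction

A causal model with feedback usually describes a dynamical system observed at equilibrium. If the model is linear and its noise is non-Gaussian, independent component analysis (ICA) recovers the structural equations, but not which equation belongs to which variable [2]. Sharifian, Salehkaleybar and Kiyavash [1] describe this ambiguity as a set of perfect matchings and design interventions that eliminate the wrong ones.

Their framework asks only that the intervened equations be solvable, which holds for generic weights. A physical experiment needs more. Clamping a variable cuts the feedback loops through it, and the remaining system may then diverge. A designer who is free to choose any targets is therefore assuming that the system is stable under every intervention. For each candidate matching, this assumption can be checked from observational data. *How many matchings can pass the check?*

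Our contributions are the following.

- We prove that at most $2^{19n}$ models in an equivalence class are stable under all interventions, and that a Catalan number of them can be. The maximum is thus $2^{\Theta(n)}$. The same order holds in discrete time (Section 4.2).
- We show that the interventions are responsible for this collapse. Unperturbed stability can leave $n!/2^{n-1}$ models in continuous time and $n^{(2/9-o(1))n}$ in discrete time (Section 4.1).
- We deduce that a number of random experiments independent of $n$ determines almost all equations. We give lower bounds for both the stability assumption and the rate (Section 5).

## 2 Related Work

Lacerda et al. [2] characterized the observational equivalence class and proposed discarding models whose coefficient matrix has spectral radius at least one. They proved that at most one model remains when the cycles are disjoint, and noted that several may remain otherwise. Dai et al. [3] gave a local version for disjoint cycles. Rothenhäusler et al. [4] obtain a unique matching by assuming that all cycle products are below one in absolute value. Madaleno et al. [5] avoid the worst-case $n!$ enumeration by learning only the condensation graph. Stability under every experiment appears as a modelling condition in Hyttinen et al. [6]. For unrestricted graphs, we know of no earlier nontrivial bound on the number of equivalent models that satisfy it.

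Algebraically, we count the row permutations of a matrix whose principal minors are all positive once the diagonal is normalized. In decentralized control, this is the classical test for input–output pairings that tolerate loop failures [7], so our bound also applies to those pairings. If *every* matching passes, all nonzero terms of the determinant have the same sign. That is the setting of Pólya's permanent problem [8], whose structure theory does not cover our case, since our matrices may have no zero entries.

Our proof borrows three ideas. The first is the signing of the hypercube used by Huang [9], in its exterior-algebra form [10]. The second is revealing a matching in random order [11] and making correlations small by conditioning [12]. The third is restricting a family of permutations to those that map one given set onto another, as in [13].

## 3 Preliminaries and Problem Formulation

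Consider the model $\mathbf x=W\mathbf x+\mathbf e$ on $n$ variables. A perfect intervention on $E\subseteq[n]$ replaces the equations of the variables in $E$ by fresh noise terms. Logarithms and entropies are in base two. We write $B[J,U]$ for the submatrix with rows $J$ and columns $U$, both in increasing order, and $B[U]=B[U,U]$. The empty determinant is $1$.

**Assumption 3.1.** The diagonal of $W$ is zero and $I-W$ is invertible. The noise terms, including those introduced by interventions, are independent, nondegenerate and non-Gaussian.

### 3.1 Matchings and Experiments

As in the idealized setting of [1], ICA returns a matrix $M$ that equals $I-W$ up to permutation and scaling of rows. A *matching* is a bijection $\pi$ from variables to rows with $M_{\pi(u),u}\ne0$ for all $u$. It defines a model $W_\pi$ by

$$(I-W_\pi)_{u,w}=\frac{M_{\pi(u),w}}{M_{\pi(u),u}}. \tag{1}$$

The set $\Omega(M)$ of matchings is the observational equivalence class [1, 2]. We write $\pi^*$ for the true matching. The distance $d(\pi,\pi')=|\{u:\pi(u)\ne\pi'(u)\}|$ counts the variables whose equations differ in the two models.

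The next fact is from [1, Appendix F.1]. The proofs of all numbered statements are in the appendix.

**Proposition 3.2.** If the intervened equations are uniquely solvable, an experiment on $E$ reveals the set $\pi^*(E)$ and nothing else about $\pi^*$.

We therefore treat an experiment as a query that returns $\pi^*(E)$.

### 3.2 Stability

We regard $\mathbf x$ as the equilibrium of

$$\dot{\mathbf x}=T(W\mathbf x+\mathbf e-\mathbf x),$$

where $T$ is a positive diagonal matrix of relaxation rates. Equilibrium data carry no information about $T$, so each candidate model may use whichever rates suit it. An intervention on $E$ leaves the variables in $U=[n]\setminus E$ free.

**Definition 3.3 (Stability).** A model is *observationally stable* if, for some $T$, all eigenvalues of $T(I-W)$ have positive real part. It is *interventionally stable* if, for some $T$, the same holds for $T[U]\,(I-W)[U]$ for every $U\subseteq[n]$.

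For the iteration $\mathbf x\leftarrow W\mathbf x+\mathbf e$, the corresponding conditions are $\rho(W)<1$, as in [2], and $\rho(W[U])<1$ for every $U$, as in [6]. Here $\rho$ is the spectral radius. Each condition implies its counterpart in Definition 3.3, with $T=I$.

The following characterization is a form of the classical theorem of Fisher and Fuller [14].

**Proposition 3.4.** A model is interventionally stable if and only if all principal minors of $I-W$ are positive. If the leading principal minors are positive, it is observationally stable.

For a square real matrix $M$, let $\Omega_{\rm st}(M)$ be the set of matchings $\pi$ for which $W_\pi$ is interventionally stable. Our problem is to estimate

$$N(n)=\max_{M\in\mathbb R^{n\times n}}|\Omega_{\rm st}(M)|.$$

## 4 Size of the Stable Equivalence Class

### 4.1 Observational Stability

Stability of the unperturbed system can leave superexponentially many models, even under the criterion of [2].

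**Proposition 4.1.**

1. For every $n$, some equivalence class contains at least $n!/2^{n-1}$ observationally stable models.
2. For $n$ divisible by $9$, some equivalence class contains at least $n^{2n/9}2^{-O(n)}$ models with $\rho(W)<1$.

### 4.2 Interventional Stability

The following is our main result.

**Theorem 4.2.** For every $n\ge1$,

$$\frac1{n+1}\binom{2n}{n}\;\le\;N(n)\;\le\;2^{19n}.$$

The largest number of equivalent models with $\rho(W[U])<1$ for all $U$ lies between $2^{\lfloor n/3\rfloor}$ and $2^{19n}$.

The Catalan number comes from the Cauchy matrix

$$M_{r,u}=\frac1{2r-2u+1}. \tag{2}$$

Place variable $u$ at the point $2u-1$ of a line and row $r$ at the point $2r$, and draw a matching as arcs above the line. All $n!$ bijections belong to $\Omega(M)$. The interventionally stable ones are exactly those whose arcs do not cross.

### 4.3 Guessing a Row from an Unordered Set

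The upper bound uses two properties of stable matchings. For $r\notin S\subseteq[n]$, put

$$\eta(r,S)=(-1)^{|\{s\in S\,:\,s<r\}|}.$$

We abbreviate $S\cup\{r\}$ to $S+r$ and $S\setminus\{r\}$ to $S-r$.

**Lemma 4.3.** Fix $M$ and $U\subseteq[n]$.

1. For each set $J$ of rows, the matchings $\pi\in\Omega_{\rm st}(M)$ with $\pi(U)=J$ have at most $N(|U|)$ distinct restrictions to $U$, where $N(0)=1$.
2. For each $u\in U$ there are $\pm1$-valued functions $\alpha,\beta,\gamma$ such that every $\pi\in\Omega_{\rm st}(M)$ satisfies, with $v=\pi(u)$ and $J=\pi(U-u)$,

$$\eta(v,J)=\alpha(v)\,\beta(J)\,\gamma(J+v). \tag{3}$$

The key step shows that (3) prevents $v$ from hiding among the elements of $J+v$, unless $v$ and $J$ are correlated. Below, $I(v;J)$ denotes mutual information.

**Lemma 4.4 (Guessing lemma).** Let $v\in[n]$ and $J\subseteq[n]$ be jointly distributed. Suppose that $v\notin J$ and (3) hold almost surely, for fixed $\pm1$-valued functions $\alpha,\beta,\gamma$. For every integer $L\ge1$ there are lists $\Lambda(K)\subseteq K$, one for each $K\subseteq[n]$ and each of size less than $L$, such that

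$$\Pr[v\notin\Lambda(J+v)]\le I(v;J)+\log\bigl(1+L^{-1/2}\bigr).$$

To prove Theorem 4.2, we take a class with the largest entropy per variable and split its variables at random into a constant number of blocks. We reveal a uniformly random stable matching block by block. Extremality makes the mutual information in Lemma 4.4 small on average. Most rows can then be specified with a constant number of bits each, and the remaining rows form smaller instances of the same problem.

## 5 Experiment Design under Stability

Call a matching *consistent* if it agrees with the outcomes of all experiments performed. Consider the non-adaptive design in which $E_1,\dots,E_k$ are independent, uniformly random subsets of $[n]$.

**Theorem 5.1.** Let $\pi^*\in\Omega_{\rm st}(M)$, $0<\varepsilon<1$ and $k\ge44+2\log(1/\varepsilon)$. With probability at least $1-2^{1-\varepsilon n}$, every consistent $\pi\in\Omega_{\rm st}(M)$ satisfies $d(\pi,\pi^*)<\varepsilon n$.

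Thus every surviving stable model has the correct parents and coefficients for all but $\varepsilon n$ variables. The next theorem shows the limits of this conclusion.

**Theorem 5.2.**

1. For every $n$ there is a matrix $M$ with the following property. Suppose an adaptive randomized policy uses at most $k$ experiments and, for every observationally stable $\pi^*$, returns a matching within distance $\varepsilon n$ of $\pi^*$ with probability at least $1/2$. Then $k\ge(1-\varepsilon)\log n-3$. Under the promise $\rho(W)<1$, the bound $k\ge(2/9-\varepsilon)\log n-O(1)$ holds for a suitable $M$ whenever $9$ divides $n$.
2. Let $M$ be the matrix (2) and let $\pi^*$ be the identity. Let $D$ be the largest distance from $\pi^*$ to a consistent member of $\Omega_{\rm st}(M)$. After any $k$ experiments, $D\ge2\lfloor n/(2^k+1)\rfloor$. After $k$ uniformly random experiments,
$$\mathbb E D\ge\frac34\left\lfloor\frac{n}{\lceil2^{k/2}\rceil+1}\right\rfloor.$$
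After at most $n-2$ single-variable experiments, $D>0$.

For small $\varepsilon$ and large $n$, excluding all stable models at distance at least $\varepsilon n$ therefore takes $\Theta(\log(1/\varepsilon))$ experiments in the worst case. For the random design, the coefficient $2$ in Theorem 5.1 is optimal.

Stability does not improve the worst case of *exact* identification. By part 2, that still requires $\lceil\log n\rceil$ multi-node experiments or $n-1$ single-variable ones.

## 6 Extensions

### 6.1 Interventions of Bounded Size

Stability need not be assumed for very large interventions.

**Corollary 6.1.** Let $1\le s\le n$. In any equivalence class, at most $\bigl(2^{19}\lceil n/s\rceil\bigr)^n$ models are stable under all interventions on at most $s$ variables, including the empty intervention.

The bound remains exponential whenever $s$ is a fixed fraction of $n$.

### 6.2 Non-linear Models

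Suppose smooth equations $F_r(\mathbf x)=e_r$ are known, but their assignment to variables is not. Let $M$ be the Jacobian of $F$ at an equilibrium, and let $\pi\in\Omega(M)$. By the implicit function theorem, solving equation $\pi(u)$ locally for $x_u$ gives a model whose linearization is $W_\pi$. Hence at most $2^{19n}$ of these assignments have an interventionally stable linearization at that equilibrium.

## 7 Conclusion

Requiring that every experiment reach equilibrium reduces the largest equivalence class from $n!$ to $2^{\Theta(n)}$ before any experiment is run. It also makes the number of experiments for approximate identification independent of $n$.

We have determined the order of $\log N(n)$, but not its leading constant. The constant $19$ is not optimized, and it makes the gain in Theorem 5.1 asymptotic. We do not know whether $N(n)$ always equals the Catalan number, or whether a consistent stable matching can be found efficiently.

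# Supplementary Material

## A Proofs of Section 3

### A.1 Proof of Proposition 3.2

Let $\mathbf s$ have the observational distribution of $M\mathbf x$. Under the matching $\pi$, the intervened system consists of the equations $(M\mathbf x)_r=s_r$ for $r\notin\pi(E)$ and $x_u=\tilde e_u$ for $u\in E$. It depends on $\pi$ only through $\pi(E)$.

Conversely, ICA determines the rows of this invertible system up to order and scale. Removing the unit rows indexed by $E$ leaves the rows of $M$ outside $\pi^*(E)$. No two rows of $M$ are proportional, so $\pi^*(E)$ is determined. ∎

### A.2 Proof of Proposition 3.4

A real matrix whose eigenvalues have positive real parts has positive determinant. Hence interventional stability implies that all principal minors of $I-W$ are positive.

For the other claims, take $T=\operatorname{diag}(\delta,\delta^2,\dots,\delta^n)$. Let $U=\{k_1<\dots<k_m\}$, and suppose that $(I-W)[U]$ has positive leading principal minors $d_1,\dots,d_m$. Put $d_0=1$ and $k_0=0$. As $\delta\to0$, the characteristic polynomial of $T[U]\,(I-W)[U]$ is

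$$\sum_{j=0}^m(-1)^j\,\delta^{k_1+\dots+k_j}\,\bigl(d_j+O(\delta)\bigr)\,\lambda^{m-j}.$$

The ratio of term $i$ to term $i-1$ has order $\delta^{k_i}/\lambda$, so term $j$ dominates at $\lambda=\delta^{k_j+1/2}$. For small $\delta$, the polynomial therefore alternates in sign at these $m+1$ positive points, and all its roots are positive. There are finitely many sets $U$, so one $\delta$ serves for all of them. ∎

## B Proofs of Section 4

### B.1 Proof of Proposition 4.1

**Part 1.** Let $M$ have independent standard Gaussian entries, and fix a bijection $\pi$. Let $d_j$ be the $j$-th leading principal minor of $I-W_\pi$, so $d_1=1$. By the Schur complement formula, almost surely

$$\frac{d_j}{d_{j-1}}=1-\frac{\xi_j}{M_{\pi(j),j}},$$

where $\xi_j$ and $d_1,\dots,d_{j-1}$ depend only on entries other than $M_{\pi(j),j}$. Given those entries, the ratio is positive with probability at least $1/2$, by symmetry.

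Thus all $d_j$ are positive with probability at least $2^{1-n}$. Proposition 3.4 and linearity of expectation give the claim.

**Part 2.** Let $m=n/3$, and name the variables $x_i,y_i,z_i$ for $i\in[m]$. For constants $a_1,\dots,a_m$ chosen below, let the rows of $M$ be the linear forms

$$f_i=x_i+\sum_jx_j-\tfrac34y_i-\sum_ka_kz_k,\qquad g_i=y_i-x_i,$$

$$h_1=z_1-\tfrac1m\sum_jx_j,\qquad h_k=z_k-z_{k-1}\quad(2\le k\le m).$$

Let $\sigma$ be any permutation of $[m]$ whose cycles all have length three. Match $x_i$ to $f_{\sigma(i)}$, $y_i$ to $g_i$, and $z_k$ to $h_k$. All matched coefficients equal $1$. The resulting $W$ preserves two complementary subspaces.

The first is given by $\sum x_i=\sum y_i=0$ and $z=0$. Diagonalizing the permutation matrix of $\sigma$ splits $I-W$ on this subspace into blocks

$$\begin{pmatrix}\omega&-3\omega/4\\-1&1\end{pmatrix},\qquad\omega^3=1,$$

with trace $1+\omega$ and determinant $\omega/4$. For $\omega=1$, the eigenvalues of $W$ are $\pm\sqrt3/2$. Otherwise $(1+\omega)^2=\omega$, so both equal $(1-\omega)/2$, which has modulus $\sqrt3/2$.

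In the second subspace, all $x_i$ equal some $x$ and all $y_i$ equal some $y$. There $W$ acts by

$$x\mapsto-mx+\tfrac34y+\sum_ka_kz_k,\qquad y\mapsto x,\qquad z_1\mapsto x,\qquad z_k\mapsto z_{k-1}.$$

An eigenvector with eigenvalue $\lambda\ne0$ has $y=x/\lambda$ and $z_k=x/\lambda^k$. Hence $x\ne0$ and

$$\lambda^{m+1}+m\lambda^m-\tfrac34\lambda^{m-1}-\sum_{k=1}^ma_k\lambda^{m-k}=0.$$

Choose the $a_k$ so that this polynomial is $\bigl(\lambda+\frac m{m+1}\bigr)^{m+1}$. This choice does not depend on $\sigma$.

Thus $\rho(W)<1$ for every such $\sigma$, and in particular $M$ is invertible. The number of choices of $\sigma$ is $m!/\bigl(3^{m/3}(m/3)!\bigr)=n^{2n/9}2^{-O(n)}$. ∎

### B.2 Proof of Lemma 4.3

By (1), the model that $\pi|_U$ defines for the matrix $M[J,U]$ is $W_\pi[U]$. By Proposition 3.4, it is interventionally stable whenever $W_\pi$ is. This proves part 1.

For part 2, let $\operatorname{inv}$ count inversions. Equation (1) gives

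$$\det(I-W_\pi)[U]=\frac{(-1)^{\operatorname{inv}(\pi|_U)}\det M[\pi(U),U]}{\prod_{w\in U}M_{\pi(w),w}}. \tag{4}$$

For $\pi\in\Omega_{\rm st}(M)$ this is positive, as is the same expression for $U-u$. Moreover,

$$\operatorname{inv}(\pi|_U)-\operatorname{inv}(\pi|_{U-u})\equiv|\{w\in U:w<u\}|+|\{j\in J:j<v\}|\pmod2.$$

Comparing the signs of the two expressions gives (3), with

$$\alpha(r)=\eta(u,U-u)\operatorname{sign}M_{r,u},\qquad\beta(S)=\operatorname{sign}\det M[S,U-u],\qquad\gamma(K)=\operatorname{sign}\det M[K,U].$$

Arguments for which these values are zero or undefined never arise from a stable matching. We assign them the value $1$. ∎

### B.3 Proof of Lemma 4.4

**Step 1: a norm bound.** For all complex vectors $x$, indexed by $[n]$, and $y,z$, indexed by subsets of $[n]$,

$$\Bigl|\sum_{(r,S):\,r\notin S}\eta(r,S)\,x_r\,y_S\,z_{S+r}\Bigr|\le\|x\|_2\|y\|_2\|z\|_2. \tag{5}$$

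This is the standard bound for exterior multiplication, and we recall its proof. On a space with orthonormal basis $(e_S)$, let $c_re_S=\eta(r,S)e_{S+r}$ if $r\notin S$, and let $c_re_S=0$ otherwise. Then

$$c_r^*c_s+c_sc_r^*=\mathbf 1_{r=s}\,I.$$

For $r=s$, the two terms are complementary projections. For $r\ne s$, both vanish on $e_S$ unless $r\in S$ and $s\notin S$. In that case they give $e_{S-r+s}$ with opposite signs, since exactly one of $r<s$ and $s<r$ holds.

Hence $C=\sum_rx_rc_r$ satisfies $C^*C+CC^*=\|x\|_2^2I$. So $\|C\|\le\|x\|_2$, and (5) follows.

**Step 2: the lists.** Let $p$ and $\mu$ be the marginal laws of $v$ and $J$. For $r\notin S$ and $K\subseteq[n]$, put

$$Q(r,S)=p(r)\mu(S),\qquad\nu(K)=\sum_{r\in K}Q(r,K-r).$$

Both $Q$ and $\nu$ have total mass at most $1$. Define

$$\Lambda(K)=\{r\in K:Q(r,K-r)>\nu(K)/L\}.$$

Each list has fewer than $L$ elements.

**Step 3: cancellation.** For $r\notin S$, put

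$$\chi(r,S)=\eta(r,S)\alpha(r)\beta(S)\gamma(S+r),\qquad g(r,S)=\min\{Q(r,S),\ \nu(S+r)/L\}.$$

We claim that

$$\sum_{(r,S):\,r\notin S}\chi(r,S)\,g(r,S)\le L^{-1/2}. \tag{6}$$

Let $\Theta$ be a Cauchy random variable with $\mathbb Ee^{i\Theta y}=e^{-|y|/2}$. For $a,b>0$,

$$\min\{a,b\}=\sqrt{ab}\;e^{-|\ln(a/b)|/2}=\mathbb E\bigl[a^{1/2+i\Theta}\,b^{1/2-i\Theta}\bigr].$$

The two outer expressions also agree when $a$ or $b$ is zero, with the convention $0^{1/2\pm i\Theta}=0$. The left side of (6) is therefore the expectation of $L^{-1/2+i\Theta}$ times the sum in (5), evaluated at

$$x_r=\alpha(r)p(r)^{1/2+i\Theta},\qquad y_S=\beta(S)\mu(S)^{1/2+i\Theta},\qquad z_K=\gamma(K)\nu(K)^{1/2-i\Theta}.$$

These three vectors have norm at most $1$, which proves (6).

**Step 4: change of measure.** Let $P$ be the joint law of $(v,J)$ and let $\mathcal S$ be its support. Put

$$\mathcal B=\{(r,S)\in\mathcal S:r\notin\Lambda(S+r)\}.$$

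By (3), $\chi=1$ on $\mathcal S$. Also $g=Q$ on $\mathcal B$, and $0\le g\le Q$ everywhere. Hence (6) gives

$$Q(\mathcal B)\le\sum_{\mathcal S}g\le L^{-1/2}+\sum_{\mathcal S^c}g\le L^{-1/2}+1-Q(\mathcal S).$$

By Jensen's inequality,

$$P(\mathcal B)-I(v;J)=\mathbb E_P\log\frac{2^{\mathbf 1_{\mathcal B}}\,Q}{P}\le\log\bigl(Q(\mathcal S)+Q(\mathcal B)\bigr)\le\log\bigl(1+L^{-1/2}\bigr).\qquad∎$$

### B.4 Proof of Theorem 4.2: Upper Bound

**Step 1: an extremal class.** Fix $n_0$, and choose $n\in[n_0]$ to maximize $R=\frac1n\log N(n)$. Then $R\ge0$, and $N(m)\le2^{Rm}$ for all $m\le n_0$. It suffices to prove $R\le19$.

Take $M$ with $|\Omega_{\rm st}(M)|=2^{Rn}$, and let $\pi$ be uniform on $\Omega_{\rm st}(M)$. Then $H(\pi)=Rn$. By Lemma 4.3(1), every fixed set $U$ satisfies

$$H(\pi|_U)\le\log\binom n{|U|}+R|U|\le n\,h_2(|U|/n)+R|U|, \tag{7}$$

where $h_2$ is the binary entropy function.

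Let $t=256$ and $L=64$. Give each variable $u$ an independent uniform colour $\kappa(u)\in[t]$, and let $U_b$ be the set of variables of colour $b$. All entropies below are taken over $\pi$ for a fixed colouring. We write $\mathbb E_\kappa$ for the average over colourings. Put

$$Z_b=\pi|_{U_1\cup\dots\cup U_{b-1}},\qquad K_b=\pi(U_b).$$

Call $u$ *interior* if $2\le\kappa(u)\le t-1$. For an interior variable $u$ of colour $b$, let

$$\Delta_u=I\bigl(\pi(u);\ \pi(U_b-u)\ \big|\ Z_b\bigr).$$

For all other variables, let $\Delta_u=0$.

**Step 2: the correlations are small.** We show that

$$\mathbb E_\kappa\sum_u\Delta_u\le2n\,h_2(1/t). \tag{8}$$

Let $H_{u,b}$ be the entropy of $\pi(u)$ conditional on all $\pi(w)$ with $w\ne u$ and $\kappa(w)\le b$. This quantity does not depend on $\kappa(u)$.

If $u$ is interior and has colour $b$, then $\Delta_u\le H_{u,b-1}-H_{u,b}$, because the set $\pi(U_b-u)$ is a function of $\pi|_{U_b-u}$. Averaging over $\kappa(u)$ and telescoping gives

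$$\mathbb E_\kappa\Delta_u\le\tfrac1t\,\mathbb E_\kappa\bigl[H_{u,1}-H_{u,t-1}\bigr]=\mathbb E_\kappa\bigl[\mathbf 1_{u\in U_1}H_{u,1}-\mathbf 1_{u\in U_t}H_{u,t-1}\bigr].$$

The chain rule and subadditivity give, respectively,

$$\sum_{u\in U_1}H_{u,1}\le H(\pi|_{U_1}),\qquad\sum_{u\in U_t}H_{u,t-1}\ge H(\pi)-H(\pi|_{[n]\setminus U_t}).$$

Therefore

$$\mathbb E_\kappa\sum_u\Delta_u\le\mathbb E_\kappa H(\pi|_{U_1})+\mathbb E_\kappa H(\pi|_{[n]\setminus U_t})-Rn.$$

Apply (7) to both entropies. The terms containing $R$ cancel, since the expected sizes of $U_1$ and $[n]\setminus U_t$ sum to $n$. Concavity and symmetry of $h_2$ then give (8).

**Step 3: most rows are on short lists.** Fix the colouring. Let $u$ be interior, with colour $b$. For each value of $Z_b$, apply Lemma 4.4 to the conditional law of $\bigl(\pi(u),\pi(U_b-u)\bigr)$. Its hypothesis holds by Lemma 4.3(2).

We obtain a list of fewer than $L$ rows, determined by $u$, $Z_b$ and $K_b$. Averaged over $Z_b$, the probability that this list misses $\pi(u)$ is at most $\Delta_u+\log(9/8)$.

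Let $Y_u\in\{1,\dots,L-1\}$ be the position of $\pi(u)$ in its list, taken in increasing order. Put $Y_u=0$ if the list misses $\pi(u)$ or if $u$ is not interior. Let $X=\{u:Y_u=0\}$. By (8),

$$\frac1n\,\mathbb E_\kappa\mathbb E_\pi|X|\le\frac2t+2h_2(1/t)+\log\frac98<0.008+0.074+0.170=0.252. \tag{9}$$

**Step 4: encoding.** Again fix the colouring. The ordered partition $\mathbf K=(K_1,\dots,K_t)$ takes at most $t^n$ values. The vector $\mathbf Y=(Y_u)_u$ takes at most $L^n$ values.

Suppose that $Z_b$, $\mathbf K$ and $\mathbf Y$ are given. They determine $X$ and the values of $\pi$ on $U_b\setminus X$. Hence they also determine the set

$$\pi(U_b\cap X)=K_b\setminus\pi(U_b\setminus X).$$

By Lemma 4.3(1), at most $2^{R|U_b\cap X|}$ possibilities remain for $\pi|_{U_b}$. The chain rule now gives

$$Rn=H(\pi)\le H(\mathbf K,\mathbf Y)+\sum_{b=1}^tH\bigl(\pi|_{U_b}\bigm|Z_b,\mathbf K,\mathbf Y\bigr)\le n\log(tL)+R\,\mathbb E_\pi|X|.$$

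Since $\log(tL)=14$, averaging over colourings and using (9) gives $R\le14+0.252R$. Hence $R<19$.

The discrete-time upper bound follows because the discrete-time condition implies interventional stability. ∎

### B.5 Proof of Theorem 4.2: Lower Bounds

**Continuous time.** Let $M$ be the matrix (2), and fix a bijection $\pi$. The arc of variable $u$ has endpoints $a_u=2\pi(u)$ and $b_u=2u-1$. Cauchy's determinant formula gives

$$\det(I-W_\pi)[U]=\prod_{\substack{u,w\in U\\u<w}}\frac{(a_u-a_w)(b_w-b_u)}{(a_w-b_u)(a_u-b_w)}.$$

The factor for $u,w$ equals $\phi(a_w)/\phi(b_w)$, where $\phi(x)=(a_u-x)/(x-b_u)$. The function $\phi$ is positive exactly between $a_u$ and $b_u$. So the factor is positive exactly when the two arcs do not cross.

Each factor is itself a principal minor. Thus $\pi\in\Omega_{\rm st}(M)$ if and only if $\pi$ is non-crossing. Every non-crossing perfect matching of $[2n]$ joins odd points to even points, and there are $\frac1{n+1}\binom{2n}n$ of them.

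**Discrete time.** Let

$$M=\begin{pmatrix}1&1&2/5\\2/5&1&1\\1&-4/5&1\end{pmatrix}.$$

Consider the two matchings that use only entries equal to $1$. In each resulting model, the three products $W_{uw}W_{wu}$ are $2/5$, $2/5$ and $-4/5$. Hence all proper principal submatrices of $W$ have spectral radius below one.

In both models the characteristic polynomial of $W$ is $\lambda^3+109/125$, so $\rho(W)<1$ as well. A block-diagonal matrix with $\lfloor n/3\rfloor$ copies of $M$, padded with an identity block, gives $2^{\lfloor n/3\rfloor}$ such models. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

Suppose that $\pi$ differs from $\pi^*$ exactly on a set $U$ of size $j$. Then $\pi(U)=\pi^*(U)$. By Lemma 4.3(1) and Theorem 4.2, at most $\binom nj2^{19j}$ members of $\Omega_{\rm st}(M)$ are at distance $j$ from $\pi^*$.

We have $\pi(E)=\pi^*(E)$ exactly when $E$ is a union of cycles of $\pi^{-1}\pi^*$. A uniformly random $E$ leaves a cycle of length $\ell\ge2$ unsplit with probability $2^{1-\ell}\le2^{-\ell/2}$, independently for different cycles. So a matching at distance $j$ is consistent with probability at most $2^{-kj/2}$.

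For $j\ge\varepsilon n$, the expected number of consistent stable matchings at distance $j$ is therefore at most

$$\Bigl(\frac{en}{j}\,2^{19-k/2}\Bigr)^j\le\Bigl(\frac e8\Bigr)^j\le2^{-j}.$$

Summing over $j\ge\varepsilon n$ gives at most $2^{1-\varepsilon n}$. ∎

### C.2 Proof of Theorem 5.2

**Part 1.** Let $\mathcal F$ be either family from Proposition 4.1. By averaging, we may fix the policy's randomness so that it succeeds on at least half of $\mathcal F$.

The policy then has at most $2^{kn}$ possible transcripts. Put $j=\lfloor\varepsilon n\rfloor$. Each output is within distance $j$ of at most $\binom nj j!\le n^{\varepsilon n}$ matchings. Hence

$$2^{kn}\,n^{\varepsilon n}\ge|\mathcal F|/2.$$

For the first family, $|\mathcal F|/2\ge\bigl(n/(2e)\bigr)^n$, and $\log(2e)<3$. For the second, $|\mathcal F|\ge n^{2n/9}2^{-O(n)}$. Taking logarithms gives both bounds.

**Part 2.** Call two variables *twins* if every experiment targets both or neither. Exchanging the rows of twins preserves all outcomes.

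Starting from the identity, exchanging $u<w$ creates the nested arcs $(2u-1,2w)$ and $(2u,2w-1)$. Exchanges made in disjoint intervals of $[n]$ therefore produce a non-crossing matching, which is stable by Appendix B.5.

Every interval of $2^k+1$ variables contains a pair of twins. Making one exchange in each of $\lfloor n/(2^k+1)\rfloor$ disjoint intervals gives the first bound.

For random experiments, use intervals of length $m=\lceil2^{k/2}\rceil+1$. By the birthday bound, an interval contains no twins with probability at most

$$\exp\bigl(-m(m-1)/2^{k+1}\bigr)\le e^{-1/2}.$$

Since $2(1-e^{-1/2})>3/4$, the second bound follows.

Finally, at most $n-2$ single-variable experiments leave two variables untargeted, and these are twins. ∎

## D Proof of Corollary 6.1

Let $\pi$ be stable under all interventions on at most $s$ variables, and put $B=(I-W_\pi)^{-\top}$. Jacobi's identity for complementary minors gives

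$$\det B[E]=\frac{\det(I-W_\pi)\bigl[[n]\setminus E\bigr]}{\det(I-W_\pi)}>0\qquad\text{whenever }|E|\le s.$$

By (1), row $u$ of $B$ is a nonzero multiple of row $\pi(u)$ of $M^{-\top}$. The diagonal of $B$ is positive, so normalizing it preserves the signs of all principal minors. Hence, whenever $|E|\le s$, the restriction $\pi|_E$ belongs to $\Omega_{\rm st}\bigl(M^{-\top}[\pi(E),E]\bigr)$.

Partition $[n]$ into $q=\lceil n/s\rceil$ fixed blocks of size at most $s$. There are at most $q^n$ choices for the images of the blocks. For each choice, Theorem 4.2, applied block by block, leaves at most $2^{19n}$ matchings. ∎
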